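# THE CRITICAL DIMENSION FOR TESTING NONCONVEX SHAPE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact rate at which uniformly valid tests can detect local departures from log-concavity, $\rho$-concavity, $r$-convexity and quasi-convexity of a regression function of $d$ variables. Under the null hypothesis the function need not be smooth. For log-concavity, and every other nonconvex class defined by the convexity of a smooth transformation, the parametric rate is attainable if and only if $d\le 9$. Beyond that dimension the rate is $n^{-8/(d+7)}$. For quasi-convexity the critical dimension is $8$ and the rate is $n^{-8/(d+8)}$. For each shape, one test based on partial sums of residuals attains the rate. For the transformation classes, the power envelope predicted by the tangent cone is correct when $d\le8$ and fails when $d=9$. The rates also hold for log-concave densities.

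*Keywords:* Log-concavity, quasi-convexity, local alternatives, power envelope, uniform validity, Macbeath regions.

## 1. INTRODUCTION

Lack-of-fit tests built on partial sums of residuals detect departures of size $n^{-1/2}$ in a fixed direction, even though the regression function cannot be estimated that accurately; see Stute [26]. Komarova and Hidalgo [18] set out to obtain this property, by a single method, for a wide range of shape restrictions with one regressor. Their list includes quasi-convexity, $r$-convexity and $\rho$-concavity, and they treat nonlinear constraints by linearizing them. The utility, production and demand functions that motivate these shapes usually have several arguments. We ask whether parametric local power is then available to *any* valid test.

Consider the model
$$y_i=m(x_i)+u_i,\qquad E[u_i|x_i]=0,\qquad x_i\in\mathcal X=(0,1)^d,\tag{1.1}$$
and the hypothesis $H_0:m\in\mathcal M_0$.

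**Condition C0.** *$J$ is a nondegenerate compact interval, and one of the following holds.*

- *(T) $\mathcal M_0=\{m:\mathcal X\to J\mid \Psi\circ m\text{ is convex}\}$, where $\Psi$ is $C^\infty$ with nonvanishing derivative on an open interval containing $J$.*
- *(Q) $\mathcal M_0=\{m:\mathcal X\to J\mid m\text{ is quasi-convex}\}$.*

Quasi-concavity reduces to (Q) by a change of sign. In case (T), put $G=\Psi^{-1}$, $\kappa=G''/G'$ and $\Gamma(t,s)=\kappa(t)s^2$. By Lemma 7, the set $\mathcal M_0$ is convex exactly when the function $\Gamma$ is. In particular, it is nonconvex if $\kappa$ is negative somewhere.

**Example 1** ($\rho$-concavity, see [7]). Let $J\subset(0,\infty)$ and $\Psi(m)=-m^\rho/\rho$, with $\Psi=-\log$ when $\rho=0$. Then $\kappa(\Psi(m))=(\rho-1)m^{-\rho}$. The class is nonconvex for every $\rho<1$, which includes log-concavity.

**Example 2** ($r$-convexity). Let $\Psi(m)=e^{rm}/r$. Then $\kappa(\Psi(m))=-re^{-rm}$, and the class is nonconvex for every $r>0$.

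We study alternatives $m_0+\varepsilon_ng$, where $m_0\in\mathcal M_0$ and the direction $g$ violates the shape. The fastest rate $\varepsilon_n$ at which all such alternatives can be detected is as follows.

| Null class | The rate is $n^{-1/2}$ if and only if | Rate otherwise |
|---|---|---|
| (T), convex class, known design | always | |
| (T), nonconvex class | $d\le 9$ | $n^{-8/(d+7)}$ |
| Quasi-convex functions | $d\le 8$ | $n^{-8/(d+8)}$ |
| Log-concave densities | $d\le 9$ | $n^{-8/(d+7)}$ |

The obstruction is easy to describe. If $N$ is a norm, then $e^{-N(x)}$ is log-concave and is log-linear on rays from the origin. Its average over a random $N$ is log-*convex* on those rays. Random perturbations of size $a$ inside the null therefore imitate, on average, a smooth violation of size $a^2$. Convexity leaves room for about $a^{-(d-1)/2}$ independent perturbations of a norm, and these go unnoticed when $a^2\ll a^{-(d-1)/4}/n$. Most of our work goes into showing that nothing worse can happen.

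### 1.1. LITERATURE REVIEW

Univariate shape tests, and minimax separation rates over smoothness classes, are studied by Dümbgen and Spokoiny [11], Juditsky and Nemirovski [17] and Baraud et al. [3]. Those rates concern alternatives that become rougher as $n$ grows, whereas our direction $g$ is fixed. Multivariate concavity is tested by Abrevaya and Jiang [1] and Song et al. [24]. Fang and Seo [15] and Fang [14] give uniformly valid tests for restrictions that form convex cones, and [14] points out that this excludes quasi-concavity. Chernozhukov et al. [10] allow nonlinear restrictions under smoothness and sieve conditions. For log-concave densities, Dunn et al. [12] give a test that is valid in finite samples and prove consistency results; see also [27]. We know of no earlier determination of the local detection rate, or of the power envelope, for these nonconvex multivariate classes.

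Replacing a hypothesis by its tangent cone goes back to Chernoff [9]. Bickel et al. [5] develop tangent-space tests for semiparametric hypotheses. Our Theorems 2 and 3 show exactly when this replacement is legitimate in case (T).

Our methods draw on several sources. The closest phenomenon is the smoothness threshold $d/4$ for integral functionals, see Bickel and Ritov [4] and Birgé and Massart [6]. Here the shape takes the place of smoothness, and the binding constraints determine the effective dimension. The second moment argument follows Ingster [16]. Bounding the distance to a pilot estimator by a U-statistic follows Robins and van der Vaart [21]. Lemma 4 uses Macbeath regions, whose overlap properties and packing numbers are studied in Ewald et al. [13] and Arya et al. [2].

Section 2 gives the conditions and the test. Section 3 treats its power and the power envelope, Section 4 the lower bounds, and Section 5 densities. Section 6 concludes. The proofs are in Appendix A and the lemmas they use are in Appendix B.

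## 2. METHODOLOGY AND REGULARITY CONDITIONS

**Condition C1.** *The pairs $(x_i,y_i)$ are i.i.d., $E[u_i^4|x_i]\le B$, and the density $f$ of $x_i$ belongs to a given set $\mathcal F$. Each member of $\mathcal F$ lies between $1/B$ and $B$ and has partial derivatives up to order five bounded by $B$.*

The design is known when $\mathcal F$ is a singleton. Fix $\alpha\in(0,1/2)$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every law that satisfies (1.1), C1 and $H_0$.

To define the alternatives, fix $f_0\in\mathcal F$, a number $\sigma>0$ with $3\sigma^4<B$, a bounded function $g$, and $m_0\in\mathcal M_0$ with values in a compact subset of the interior of $J$. Under $P_\varepsilon$ the design density is $f_0$, the regression function is
$$m_\varepsilon=m_0+\varepsilon g,$$
and the errors are $N(0,\sigma^2)$ and independent of the regressors. The next condition says that $g$ violates the shape to first order on an open set.

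**Condition C2.** *The functions $m_0$ and $g$ are $C^\infty$ near the closure of $\mathcal X$. There are a nonempty open set $U\subset\mathcal X$ and $c>0$ such that, for all small $\varepsilon>0$, each $x\in U$ admits a unit vector $v$ with*

- *(T) $v'\nabla^2(\Psi\circ m_\varepsilon)(x)v\le-c\varepsilon$;*
- *(Q) $\nabla m_0(x)\neq0$, $\;v'\nabla m_\varepsilon(x)=0$ and $v'\nabla^2m_\varepsilon(x)v\le-c\varepsilon$.*

Let $D=d-1$ in case (T) and $D=d$ in case (Q). Define
$$r_n=\max\{n^{-1/2},\,n^{-8/(8+D)}\},\qquad a_n=n^{-4/(8+\max(D,7))}.$$
We shall use the relations
$$a_n^{-D/4}/n\le a_n^2\le r_n=o(a_n),\qquad a_n^2=n^{-8/15}\ \text{ if }D\le7.\tag{2.1}$$

### 2.1. A BOUND FOR THE LINEARIZATION ERROR

From the first $n_1=\lfloor n/\log n\rfloor$ observations we compute the pilot estimators $\tilde m:\mathcal X\to J$ and $\tilde f:\mathcal X\to[1/B,B]$ of Lemma 1. Sums below run over the remaining $n_2$ observations. Put
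$$\hat u_i=y_i-\tilde m(x_i),\qquad \delta=m-\tilde m.$$
Linearizing around $\tilde m$ produces an error of order $\int\delta^2$. Under $H_0$ the pilot may be poor, so we bound this error from the data. The shape restriction makes this possible, since it forces $\delta$ to be small wherever its local averages are.

**Definition 1.** A *cell* is a subset of $\mathcal X$ that is the image of $[-3,3]^d$ under an invertible affine map. We write $z\in[-3,3]^d$ for its coordinates. Its *core* is the image of $[-1,1]^d$. Its *boxes* are the images of the $120^d$ grid cubes of side $1/20$.

A *cover* of a compact set $S$ is a finite family of cells such that the interiors of the cores cover $S$, and no point lies in more than $\nu=7(480d)^d$ cells.

A cover is *flat* if, on each cell, $\Psi\circ\tilde m$ is within $a_n$ of an affine function. It has *height* $A$ if, on each cell, $|\tilde m-t+Az_d|\le A/20$ for some constant $t$.

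For a cover $\mathcal Q$ with $N$ cells, let $E$ range over the boxes of its cells and set
$$\hat\Theta(\mathcal Q)=\frac1{n_2(n_2-1)}\sum_{i\ne j}\hat u_i\hat u_j\sum_E\frac{1_E(x_i)1_E(x_j)}{|E|},\qquad \bar\Theta(\mathcal Q)=|\hat\Theta(\mathcal Q)|+\frac{\sqrt N}{n}.$$
Let $S\subset\mathcal X$ be compact and let $k\ge1$ be an integer. In case (T), take a flat cover $\mathcal Q$ of $S$ with the fewest cells. In case (Q), take for each dyadic $A\in[a_n,2^{-k}]$ a cover $\mathcal Q_A$ of $S$ of height $A$ with the fewest cells. Define
$$\mathcal R(S,k)=\begin{cases}a_n^2+\bar\Theta(\mathcal Q)&\text{in case (T)},\\ a_n^2+4^k\sum_A\bar\Theta(\mathcal Q_A)&\text{in case (Q)}.\end{cases}$$
Set $\mathcal R=\infty$ if a required cover does not exist or, in case (Q), if $2^{-k}<a_n$.

To make these choices measurable, use only cells with rational vertices and break ties by a fixed enumeration. The covers constructed in our proofs have enough slack for their vertices to be moved to rational points.

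**Proposition 1.** *Assume C0, C1 and $H_0$, and hold any measurable $\tilde m:\mathcal X\to J$ fixed. There is a constant $K$, depending only on $d,B,J$ and $\Psi$, such that for all $\lambda\ge1$,*
$$P\Big(\int_S\delta^2>K\lambda\,\mathcal R(S,k)\Big)\le\frac1\lambda .$$

### 2.2. THE TESTING METHODOLOGY

For a function $F(x,s)$ put $L_F(m)=\int_SF(x,m(x))\,dx$. Call $F\in C^\infty(\mathbb R^{d+1})$ a *witness* on $S$ if its partial derivatives of order at most $d+2$ are bounded by one and
$$L_F(m)\ge0\quad\text{for all }m\in\mathcal M_0.$$
The proof of Theorem 1 gives explicit witnesses. Consider the partial sums process
$$\mathcal K_n(\zeta)=\frac1{n_2}\sum_i1\{(x_i,\tilde m(x_i))\le\zeta\}\,1_S(x_i)\frac{\hat u_i}{\tilde f(x_i)},\qquad\zeta\in\mathbb R^{d+1}.$$
Writing $F_s=\partial F/\partial s$, define
$$\hat L_F=L_F(\tilde m)+\int F_s\,d\mathcal K_n,\qquad \mathcal T(S)=\sup_{F\text{ a witness on }S}(-\hat L_F).$$
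List the closed cubes in $\mathcal X$ with rational vertices as $S_1,S_2,\dots$, so that each appears infinitely often. Our test rejects $H_0$ if
$$\mathcal T(S_k)>K_0\,\alpha^{-1}k^2\big(n^{-1/2}+\mathcal R(S_k,k)\big)\quad\text{for some }k\le n.\tag{2.2}$$
It does not depend on the alternative.

## 3. POWER AND LOCAL ALTERNATIVES

**Theorem 1.** *Assume C0 and C1. For a constant $K_0$ depending only on $d,B,J$ and $\Psi$, the test (2.2) has level $\alpha$ for all large $n$. For every pair $(m_0,g)$ satisfying C2,*
$$\lim_{t\to\infty}\liminf_{n\to\infty}P_{tr_n}(\text{reject})=1.\tag{3.1}$$

Next consider the *power envelope* $\beta_n(\varepsilon)$, the supremum of $P_\varepsilon(\text{reject})$ over tests of level $\alpha$. In case (T) we can analyse it without any smoothness of $m_0$ or $g$. Let $\varphi_0=\Psi\circ m_0$. The tangent cone of $\mathcal M_0$ at $m_0$ is the closure in $L_2(f_0)$ of
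$$\big\{c(\varphi-\varphi_0)/\Psi'(m_0):\ c\ge0,\ \varphi\text{ bounded and convex on }\mathcal X\big\}.\tag{3.2}$$
Let $\Delta$ be the $L_2(f_0)$ distance from $g$ to this cone. Let $\Phi$ be the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Assume C0(T) and C1.*

*(a) If $d\le8$, then for every $m_0$, $g$ and $t>0$,*
$$\lim_{n\to\infty}\beta_n(tn^{-1/2})=\Phi(t\Delta/\sigma-z_\alpha).\tag{3.3}$$

*(b) For every $d$, if $\Delta>0$ then $\lim_{t\to\infty}\liminf_n\beta_n(tr_n)=1$.*

*(c) If $\mathcal M_0$ is convex and the design is known, then (3.3) holds for every $d$.*

Condition C2 implies $\Delta>0$; see (A.4).

## 4. LOWER BOUNDS

**Theorem 3.** *Assume C0, C1 and $d\ge3$. In case (T), assume that $\mathcal M_0$ is not convex. There are a pair $(m_0,g)$ satisfying C2 and a constant $K$ such that, for all $n$ and all small $\varepsilon$,*
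$$\beta_n(\varepsilon)\le\alpha+Kn\,\varepsilon^{1+D/8}.\tag{4.1}$$
*In case (T), the bound holds at this $m_0$ for every smooth $g$, with constants depending on $g$.*

The bound applies even if the design is known and the test is tailored to the alternative. Combining the three theorems gives our main conclusion.

**Corollary 1.** *For the classes in Theorem 3, $r_n$ is the fastest rate at which all pairs satisfying C2 can be detected. It is the parametric rate if and only if $d\le9$ in case (T), and if and only if $d\le8$ in case (Q). In case (T), formula (3.3) holds for all $m_0$, $g$ and $t$ if and only if $d\le 8$.*

*Proof.* Departures of order $o(n^{-1/2})$ cannot be distinguished from $m_0$ itself. If $D>8$ and $\varepsilon_n=o(r_n)$, the right side of (4.1) tends to $\alpha$. With Theorem 1, this proves the statements on rates. In case (T) with $d\ge9$, (4.1) gives $\limsup_n\beta_n(tn^{-1/2})\le\alpha+Kt^2$. For small $t$ this is below the right side of (3.3), because $\Delta>0$. ∎

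## 5. LOG-CONCAVE DENSITIES

Now let $x_1,\dots,x_n$ be i.i.d. with density $m$ on $\mathbb R^d$. The null hypothesis consists of *all* log-concave densities. Call $(m_0,g)$ a *violating pair* if $m_0$ is a log-concave density, $m_\varepsilon=m_0+\varepsilon g$ is a density for small $\varepsilon>0$, and the following holds on some nonempty open set. There $m_0>0$, both $m_0$ and $g$ are $C^\infty$, and, for some $c>0$ and all small $\varepsilon$, the matrix $\nabla^2\log m_\varepsilon$ has an eigenvalue of at least $c\varepsilon$ at every point.

**Theorem 4.** *Let $r_n=\max\{n^{-1/2},n^{-8/(d+7)}\}$.*

*(a) There is a test that has level $\alpha$ for every $n$ and satisfies (3.1) for every violating pair.*

*(b) If $d\ge10$, there is a violating pair against which every sequence of level $\alpha$ tests has limiting power at most $\alpha$ whenever $\varepsilon_n=o(r_n)$.*

## 6. CONCLUSION

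Nonconvex shape restrictions can be tested with parametric local power, uniformly over the null, in surprisingly many dimensions. Above a critical dimension no test can do so, and we have found the exact loss.

Three limitations should be noted. First, the test (2.2) is designed to establish the rates. Its constants are conservative and we make no claim about efficient computation. Second, the null laws in Theorem 3 have mean-independent errors that are not exactly homoscedastic. We do not claim the same bound when homoscedasticity is imposed, although no such issue arises in Theorem 4. Third, in case (Q) we treat only violations at points where $\nabla m_0\neq0$.

## APPENDIX A

The letters $K$ and $c$ denote positive constants that may change from line to line. In statements about the level of (2.2), they depend only on $d,B,J$ and $\Psi$. Elsewhere they may also depend on $\alpha$ and the alternative. Until A.4, expectations are conditional on the pilot sample. For a cover $\mathcal Q$, put
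$$\Theta(\mathcal Q)=\sum_E\frac1{|E|}\Big(\int_E\delta f\Big)^2 .$$

### A.1. PROOF OF PROPOSITION 1

For a cell $Q$ let $e_Q=\max_E|\int_E\delta f|/\int_Ef$, the maximum being over its boxes. Then $\sum_Q|Q|e_Q^2\le K\Theta(\mathcal Q)$ and $\sum_Q|Q|\le\nu$.

In case (T), Lemma 2(a) gives
$$\int_S\delta^2\le K\big(a_n^2+\Theta(\mathcal Q)\big).$$
In case (Q), Lemma 2(b) shows that each point of $S$ with $|\delta|>A$ lies in a cell of $\mathcal Q_A$ with $e_Q>A/20$. Hence
$$A^2\,|\{x\in S:|\delta(x)|>A\}|\le K\Theta(\mathcal Q_A).$$
Split $S$ according to the dyadic size of $|\delta|$. Where $|\delta|>2^{-k}$, use $|\delta|\le|J|$. This gives
$$\int_S\delta^2\le K\Big(a_n^2+4^k\sum_A\Theta(\mathcal Q_A)\Big).$$
In both cases, use $\Theta\le2|\hat\Theta|+(\Theta-2\hat\Theta)_+$. Lemma 3 and Markov's inequality, applied to the sum of the positive parts, complete the proof. ∎

### A.2. PROOF OF THEOREM 1

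**Level.** Work on the event $\sup|\tilde f-f|\le a_n$, whose probability tends to one uniformly by Lemma 1. We have
$$E\hat L_F=L_F(\tilde m)+\int_SF_s(x,\tilde m)\,\delta\, f/\tilde f.$$
Whenever $F_s$ and $F_{ss}$ are bounded, Taylor's formula and $a_n|\delta|\le a_n^2+\delta^2$ therefore give
$$|E\hat L_F-L_F(m)|\le K\Big(a_n^2+\int_S\delta^2\Big).\tag{A.1}$$

Multiply $F_s$ by a fixed smooth cutoff that equals one on $\mathcal X\times J$ and is supported in a bounded rectangle $\Omega$. Integrating by parts once in each variable yields
$$E\sup_F|\hat L_F-E\hat L_F|\le K\int_\Omega E|\mathcal K_n(\zeta)-E\mathcal K_n(\zeta)|\,d\zeta\le Kn^{-1/2},\tag{A.2}$$
where the supremum is over witnesses.

Under $H_0$ we have $L_F(m)\ge0$. By (A.1), (A.2) and Proposition 1,
$$\mathcal T(S_k)\le K\lambda\big(n^{-1/2}+\mathcal R(S_k,k)\big)$$
except with probability $2/\lambda$. Take $\lambda=8k^2/\alpha$. The exceptional probabilities sum to less than $\alpha/2$, which proves the claim about the level.

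**Power.** Let $\varepsilon=tr_n$. By Lemma 1 and (2.1), with probability tending to one,
$$\sup|\delta|\le a_n/\log n,\qquad\sup|\tilde m-m_0|=o(a_n).\tag{A.3}$$
It suffices to find a rational cube $S$ with the following two properties.

- (i) There is a witness $F$ on $S$ with $L_F(m_\varepsilon)\le-c\varepsilon$ for small $\varepsilon$.
- (ii) On the event (A.3), in case (T), $S$ has a flat cover with at most $Ka_n^{-D/2}$ cells. In case (Q), it has a cover of height $A$ with at most $KA^{-D/2}$ cells for every $A\in[a_n,c]$.

Indeed, fix a large $k$ with $S_k=S$. By (ii), (A.3), (2.1) and Lemma 3, $E\mathcal R(S,k)\le Ka_n^2$. In case (Q) this uses that there are $O(\log n)$ heights and that the terms $A^{-D/4}/n$ form a geometric sum. By (i), (A.1) and (A.2), the test then fails to reject with probability at most $K/t+o(1)$.

*Case (T).* Put $\varphi_0=\Psi\circ m_0$ and $\psi=\Psi'(m_0)g$. Apply Lemma 6(a) to $\nabla^2(\Psi\circ m_\varepsilon)$. We obtain an open cube on which $\nabla^2\varphi_0$ has constant rank, together with a smooth field $v$ satisfying $\nabla^2\varphi_0\,v=0$ and $v'\nabla^2\psi\,v<0$. Let $S$ be a closed rational cube inside it.

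By Lemma 6(b), $S\subset\Sigma_\ell(\varphi_0)$ for some $\ell>0$, in the notation of Lemma 4. That lemma with $a=a_n/3$, together with (A.3), gives (ii).

Take a smooth nonzero $\chi\ge0$ supported in the interior of $S$, and put $w=\sum_{i,j}\partial_i\partial_j(\chi v_iv_j)$. For smooth $\varphi$ we have $\int w\varphi=\int\chi\,v'\nabla^2\varphi\,v$. By mollification it follows that
$$\int w\varphi\ge0\ \text{ for all convex }\varphi,\qquad\int w\varphi_0=0,\qquad\int w\psi<0.\tag{A.4}$$
A small multiple of $w(x)\Psi(s)$, cut off smoothly in $s$ outside $J$, therefore satisfies (i).

*Case (Q).* Condition C2 forces $d\ge2$. Write $x=(\bar x,x_d)$. After permuting and reflecting coordinates, $\partial_dm_0<0$ near some point of $U$. There the equation
$$m_\varepsilon\big(\bar x,\varphi_\varepsilon(t,\bar x)\big)=t$$
defines a function that is smooth in $(\varepsilon,t,\bar x)$, where $t$ now denotes the level. Each $\varphi_0(t,\cdot)$ is convex, since locally its epigraph is a sublevel set of $m_0$.

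For $V=(v,\,v'\nabla_{\bar x}\varphi_\varepsilon)$, differentiating twice gives
$$v'\nabla^2_{\bar x}\varphi_\varepsilon\, v=V'\nabla^2m_\varepsilon V/|\partial_dm_\varepsilon|.$$
By C2, Lemma 6(a) thus applies to $H_\varepsilon=\nabla_{\bar x}^2\varphi_\varepsilon$. It provides a smooth field $v(t,\bar x)$ on a product $I\times Y$ of an open interval and an open cube, on which $H_0$ has constant rank. Let $(t^\circ,\bar x^\circ)$ be the centre of $I\times Y$. Put $x^\circ=(\bar x^\circ,\varphi_0(t^\circ,\bar x^\circ))$ and $\gamma=|\partial_dm_0(x^\circ)|$.

*Claim.* Every neighbourhood $O$ of $x^\circ$ contains a rational cube $S$, with $x^\circ$ in its interior, that has the following property. For all small $A$, $S$ has a cover by at most $KA^{-d/2}$ cells contained in $O$, on each of which $|m_0-t+Az_d|\le A/40$ for some $t$.

To prove the claim, shrink $O$ to a rectangle on which $|\partial_dm_0+\gamma|\le\gamma/200$. Shrink $I$ and $Y$ about their centres so that the graphs of $\varphi_0(t,\cdot)$, $t\in I$, stay in a compact subset of $O$. Let $Y'$ be the closed concentric cube with half the side of $Y$. Choose $S$ so small that, on $S$, $\bar x\in Y'$ and $m_0(x)$ stays in a compact subset of $I$.

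Fix $t\in I\cap A\mathbb Z$. By Lemma 6(b), and Lemma 4 in dimension $d-1$, the cube $Y'$ has a cover by at most $KA^{-(d-2)/2}$ cells $Q\subset Y$, on each of which $\varphi_0(t,\cdot)$ is within $A/(200\gamma)$ of an affine function $l$. The constant $K$ does not depend on $t$. Lift $Q$ to the cell
$$\{x:\ \bar x\in Q,\ |z_d|\le3\},\qquad z_d=\gamma\,(x_d-l(\bar x))/A.$$
It lies in $O$ when $A$ is small. For $x\in O$ with $\bar x\in Q$, the mean value theorem gives
$$m_0(x)-t=-A(1+e_1)(z_d+e_2),\qquad|e_1|,|e_2|\le1/200.$$
This identity has three consequences. First, the bound $A/40$ holds on the lifted cell. Second, $|m_0(x)-t|\le A/2$ implies $|z_d|<1$, so the interiors of the cores cover $S$. Third, $|m_0-t|<3.1A$ on the cell, so a point belongs to cells from at most seven levels. There are at most $K/A$ levels, and the claim follows.

The claim with $O=\mathcal X$, together with (A.3), gives a cube $S$ satisfying (ii). To obtain (i), apply the claim again, with $O$ the interior of $S$, and call the resulting cube $S'$.

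Choose a rectangle $\Pi=Y''\times[b_0,b_3]\subset S'$ around $x^\circ$, numbers $b_0<b_1<x_d^\circ<b_2<b_3$, and $\eta>0$, such that on $\Pi$
$$m_0>t^\circ+2\eta\ \text{ if }x_d\le b_1,\qquad m_0<t^\circ-2\eta\ \text{ if }x_d\ge b_2.$$
Take a smooth nonzero $\chi(t,\bar x)\ge0$ supported in $(t^\circ-\eta,t^\circ+\eta)\times\operatorname{int}Y''$ and in the domain of $v$. Take a smooth $\omega$ supported in $(b_0,b_3)$ that equals one on $[b_1,b_2]$. Put
$$w=\sum_{i,j<d}\partial_i\partial_j(\chi v_iv_j),\qquad F_0(x,s)=\omega(x_d)\int_{-\infty}^sw(t,\bar x)\,dt,$$
where the derivatives are taken in $\bar x$.

Let $m\in\mathcal M_0$, and suppose first that $|m-m_0|\le\eta$ on $\Pi$. For $|t-t^\circ|<\eta$, the convex set $\{m\le t\}\cap\Pi$ contains all points of $\Pi$ with $x_d\ge b_2$ and none with $x_d\le b_1$. Its lower boundary is therefore the graph of a convex function $\varphi_m(t,\cdot)$ on $Y''$ with values in $[b_1,b_2]$. Now $\int\omega\,1\{m>t\}\,dx_d$ equals $\varphi_m(t,\bar x)$ plus a constant, and $\int w\,d\bar x=0$. Hence
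$$L_{F_0}(m)=\iint w\,\varphi_m\,d\bar x\,dt\ge0.$$
The same identity holds for $m_\varepsilon$ with $\varphi_\varepsilon$ in place of $\varphi_m$. By the choice of $v$, it gives $L_{F_0}(m_\varepsilon)\le-c\varepsilon$.

Suppose instead that $|m-m_0|>\eta$ somewhere on $\Pi$. Fix one of the covers of $S'$ given by the claim, with $A\le\eta$. Lemma 2(b), with $\tilde m=m_0$ and $f=1$, shows that the average of $m-m_0$ over one of its finitely many boxes exceeds $A/20$ in absolute value. Thus $\int_S(m-m_0)^2\ge c$.

Since $L_{F_0}$ is bounded, the function $F=F_0+K(s-m_0(x))^2$ with $K$ large satisfies $L_F\ge0$ on all of $\mathcal M_0$. Also $L_F(m_\varepsilon)\le-c\varepsilon+K\varepsilon^2$. After a smooth cutoff and a rescaling, $F$ satisfies (i). ∎

### A.3. PROOF OF THEOREM 2

Norms and inner products are those of $L_2(f_0)$.

**Upper bound in (3.3).** Let $g_1=c(\varphi-\varphi_0)/\Psi'(m_0)$ belong to the set (3.2). For large $n$, the function
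$$G\big(\varphi_0+tn^{-1/2}c(\varphi-\varphi_0)\big)=m_0+tn^{-1/2}g_1+O(1/n)$$
belongs to $\mathcal M_0$. Give it the design $f_0$ and $N(0,\sigma^2)$ errors. The log-likelihood ratio of $P_{t/\sqrt n}$ to this null law is asymptotically normal with variance $t^2\|g-g_1\|^2/\sigma^2$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(t\|g-g_1\|/\sigma-z_\alpha)$. Now take the infimum over $g_1$.

**Construction of tests.** If $\Delta=0$, the constant test $\alpha$ attains the bound. So let $\Delta>0$.

The distance $\Delta$ is the supremum of $\langle g,h\rangle$ over unit vectors $h$ in the polar cone. That cone consists of the functions $h=-w\Psi'(m_0)/f_0$ with $w\in\mathcal W$, in the notation of Lemma 5. By that lemma, we may restrict the supremum to bounded $w$ that vanish outside some $S=\Sigma_\ell(\varphi_0)$. Fix such a $w$, with $\|h\|=1$ and $\langle g,h\rangle>0$.

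Take $\tilde m=m_0$ and $F=w(x)\Psi(s)$. Then $L_F(m_0)=0$ and
$$Z_n:=-\hat L_F=\frac1{n_2}\sum_ih(x_i)\frac{f_0(x_i)}{\tilde f(x_i)}\hat u_i .$$
Write $\mathcal R=\mathcal R(S,1)$ and work on the event $\sup|\tilde f-f|\le a_n$. Under $H_0$, (A.1) gives
$$EZ_n\le K\Big(a_n^2+\int_S\delta^2\Big).\tag{A.5}$$
Under $P_\varepsilon$, Lemmas 3 and 4 and (2.1) give
$$EZ_n=\varepsilon\big(\langle g,h\rangle+o(1)\big),\qquad E\mathcal R\le K(a_n^2+\varepsilon^2).\tag{A.6}$$

*(a)* Fix $\alpha'<\alpha$ and let $\hat s^2$ be the mean square of the summands of $Z_n$. Reject if
$$\sqrt{n_2}\,Z_n>z_{\alpha'}\max(\hat s,\sigma)\qquad\text{and}\qquad\mathcal R\le a_n^2\log n.\tag{A.7}$$
Consider a null law. If $\int_S\delta^2>Ka_n^2\log^2n$, Proposition 1 bounds the rejection probability by $1/\log n$. Otherwise (A.5) and (2.1) give $EZ_n\le o(n^{-1/2})$, because $D\le7$. The summands have uniformly bounded fourth moments. Lyapunov's theorem and the consistency of $\hat s^2$ then bound the rejection probability by $\alpha'+o(1)$, uniformly. (When the variance of the summands tends to zero, use Chebyshev's inequality instead.) Hence the test has level $\alpha$ for large $n$.

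Under $P_{t/\sqrt n}$ we have $\hat s\to\sigma$ in probability. By (A.6), the power tends to $\Phi(t\langle g,h\rangle/\sigma-z_{\alpha'})$. Let $\alpha'\uparrow\alpha$ and $\langle g,h\rangle\uparrow\Delta$.

*(b)* Reject if $Z_n>K(n^{-1/2}+\mathcal R)$, with $K$ large. By (A.5), Proposition 1 and Chebyshev's inequality, this test has level $\alpha$ for large $n$. By (A.6), its power at $\varepsilon=tr_n$ is at least $1-K/t-o(1)$.

*(c)* If $\mathcal M_0$ is convex and $m\in\mathcal M_0$, differentiating $\Psi(m_0+\tau(m-m_0))$ at $\tau=0$ shows that $m-m_0$ lies in the tangent cone. With $\tilde f=f_0$ we then have $EZ_n=\langle m-m_0,h\rangle\le0$. The argument for (a) applies with the second requirement in (A.7) removed. ∎

### A.4. PROOF OF THEOREM 3

We construct random members of $\mathcal M_0$ whose mean is *exactly* $m_\varepsilon$.

**A random field.** We use Matérn's hard-core construction [20]. From a unit-rate Poisson process in Euclidean space, delete every point that has another point within distance $2$. At each remaining point, place a copy of a smooth bump supported in the unit ball, with an independent random sign. Call the sum $Z$.

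The field $Z$ is stationary and symmetric. It and its derivatives are bounded by deterministic constants. Its restrictions to sets at mutual distances greater than $6$ are independent. Normalize the bump so that $Z_0=Z(0)$ has variance one.

**Case (T).** By Lemma 7, $\Gamma$ is not convex. Since $\Gamma(t,cs)=c^2\Gamma(t,s)$, there are $\tau$ and an interior point $t_0$ of $\Psi(J)$ such that $\Gamma$ has a negative second derivative at $(t_0,1)$ in the direction $(\tau,1)$. For a small fixed $\eta>0$, put
$$r=1+\eta x_1,\qquad\theta=(x_2,\dots,x_d)/r,$$
$$\varphi_0=t_0+\tau(r-1)+\eta r|\theta|^2,\qquad m_0=G(\varphi_0).$$

We test convexity in the coordinates $(r,\theta)$. Move the point $(r,x_2,\dots,x_d)$ along the straight line with velocity $(b_0,\,b_0\theta+rb)$. The second derivative of a function $H(r,\theta)$ along this line is
$$b_0^2H_{rr}+2b_0\,b'\big(\nabla_\theta H_r-\nabla_\theta H/r\big)+b'\nabla^2_\theta H\,b.\tag{A.8}$$
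For $H=r\,p(\theta)$ this reduces to $r\,b'\nabla^2p\,b$. Thus $\varphi_0$ is convex, and it is affine on the lines where $\theta$ is constant. It follows that $g=-x_1^2/\Psi'(m_0)$ satisfies C2. From now on $g$ may be any smooth function. Put $\varphi_\varepsilon=\Psi\circ m_\varepsilon$.

Let $q=\kappa(\varphi_0)r^2=\Gamma(\varphi_0,r)$. Then $q_{rr}$ is the second derivative of $\Gamma$ at $(\varphi_0,r)$ in the direction $(\tau+\eta|\theta|^2,1)$. Hence $q_{rr}\le-c$ on $\mathcal X$ if $\eta$ is small. We also take $\eta$ small enough that $m_0$ stays in a compact subset of the interior of $J$.

The function $\Psi(EG(t+sZ_0))$ is smooth, is even in $s$, and equals $t+\kappa(t)s^2/2+O(s^4)$. For small $s$, its inverse in $t$ is therefore $t-\kappa(t)s^2/2$ plus $s^4$ times a smooth function.

Put $a=\Lambda\sqrt\varepsilon$ and $h=\Lambda\sqrt a$, where $\Lambda$ is a large constant. By the preceding paragraph, there is a deterministic function $\varphi_*$ such that
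$$EG(\varphi_*+arZ_0)=m_\varepsilon,\qquad\varphi_*=\varphi_0-\tfrac12a^2q+O(\varepsilon+a^4)\ \text{ in }C^2.\tag{A.9}$$
With $Z$ a field on $\mathbb R^{d-1}$, define
$$\varphi^Z=\varphi_*+a\,r\,Z(\theta/h).\tag{A.10}$$

The Hessian of $aZ(\theta/h)$ in $\theta$ has norm at most $K/\Lambda^2\le\eta$. By (A.8) and (A.9), the second derivative of $\varphi^Z$ along a line is then at least
$$\eta|b|^2+a^2\big(c\,b_0^2-K|b|^2\big)-K(\varepsilon+a^4)\big(b_0^2+|b|^2\big).$$
Here we absorbed the mixed term of $q$ by Young's inequality, and $c$ and $K$ do not depend on $\Lambda$. Since $\varepsilon=a^2/\Lambda^2$, the expression is nonnegative when $\Lambda$ is large and $\varepsilon$ is then small.

So $m^Z=G(\varphi^Z)$ belongs to $\mathcal M_0$. The difference $\xi_Z=m^Z-m_\varepsilon$ has the following properties.

- (P1) $E\xi_Z(x)=0$ and $|\xi_Z(x)|\le Ka$ for every $x$.
- (P2) $\mathcal X$ is partitioned into sets $\mathcal X_j$, indexed by lattice points, with $|\mathcal X_j|\le Ka^{D/2}$. On $\mathcal X_j$, the function $\xi_Z$ depends only on the values of $Z$ within distance $K$ of $j$.

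For (P2), take the preimages of the unit lattice cubes under $x\mapsto\theta/h$.

**Case (Q).** Let $G(t)=c_1-c_2e^{-t}$, with $c_1$ and $c_2>0$ chosen so that $G([-2,d])$ lies in the interior of $J$. Here $\kappa=-1$, so the preceding construction works with $t_0=\tau=0$ and $\eta=1$. Carry it out in the first $d-1$ variables $\bar x$, with $\varphi_\varepsilon=\varphi_0-\log(1+\varepsilon x_1^2)$. Define
$$m_\varepsilon(x)=G(\varphi_\varepsilon(\bar x)-x_d).$$
This function is affine in $\varepsilon$, and $m_0$ is quasi-convex. Condition C2 holds because $\varphi_\varepsilon$ has second derivative $-2\varepsilon+O(\varepsilon^2)$ along the lines where $\theta$ is constant. The analogue of (A.9) is explicit:
$$\varphi_*=\varphi_\varepsilon+\log Ee^{-arZ_0},\qquad EG(\varphi_*+arZ_0-x_d)=m_\varepsilon .$$

Quasi-convexity allows the perturbation to change from one level set to the next. Take $Z$ on $\mathbb R\times\mathbb R^{d-2}$ and put
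$$\varphi^t(\bar x)=\varphi_*(\bar x)+a\,r\,Z\big(t/(\Lambda a),\,\theta/h\big).$$
Each $\varphi^t$ is convex, by the argument following (A.10). For large $\Lambda$ we also have $|\partial_t\varphi^t|\le1/2$. Hence the equation $t=\varphi^t(\bar x)-x_d$ has a unique root $V(x)$, and
$$\{V\le t\}=\{x:\varphi^t(\bar x)-x_d\le t\}.$$
These sets are convex, so $m^Z=G(V)\in\mathcal M_0$.

By the same identity and stationarity, $V(x)$ has the law of $\varphi_*(\bar x)+arZ_0-x_d$. This gives (P1). For (P2), take the preimages of the unit lattice cubes under
$$x\mapsto\big((\varphi_*(\bar x)-x_d)/(\Lambda a),\ \theta/h\big).$$
Their volumes are at most $Kah^{d-2}\le Ka^{d/2}$.

**Indistinguishability.** Put $u=y-m_\varepsilon(x)$ and $s(u)=\operatorname{sign}(u)/E_\varepsilon|u|$. Let $P^Z$ be the law of one observation with density $1+\xi_Z(x)s(u)$ relative to $P_\varepsilon$. Its design density is $f_0$ and its regression function is $m^Z$. Its conditional fourth error moment is $3\sigma^4+O(a)$. So it is a null law when $\varepsilon$ is small.

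Let $\chi^2$ be the chi-square divergence of the mixture $E(P^Z)^{\otimes n}$ from $P_\varepsilon^{\otimes n}$. With $Z'$ an independent copy of $Z$,
$$1+\chi^2=E\Big(1+E_\varepsilon s^2\int\xi_Z\xi_{Z'}f_0\Big)^n\le E\exp\Big(nE_\varepsilon s^2\sum_jY_j\Big),\qquad Y_j=\int_{\mathcal X_j}\xi_Z\xi_{Z'}f_0 .$$
By (P1), $EY_j=0$ and $|Y_j|\le Ka^2|\mathcal X_j|$. By (P2), the $Y_j$ split into a bounded number of groups, each consisting of independent variables. Hölder's inequality over the groups, followed by Hoeffding's lemma, gives
$$1+\chi^2\le\exp\Big(Kn^2a^4\sum_j|\mathcal X_j|^2\Big)\le\exp\big(Kn^2\varepsilon^{2+D/4}\big).\tag{A.11}$$
A test of level $\alpha$ has power at most $\alpha+\sqrt{\chi^2}$. This proves (4.1) when $n\varepsilon^{1+D/8}\le1$, and (4.1) is trivial otherwise. ∎

### A.5. PROOF OF THEOREM 4

*(a)* Suppose first that $m$ takes values in a known compact interval $J\subset(0,\infty)$ on an open cube $\mathcal X$. Put $\Psi=-\log$ and $f=\tilde f=1$, and let $\tilde m$ be the density estimator of Lemma 1, truncated to $J$.

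In the regression model, the second sample enters the test only through the measures $\mu_i$ that put mass $\hat u_i$ at $x_i$. The proofs of Proposition 1 and Theorem 1 use only that these measures are i.i.d. and satisfy (B.1). Replace $\mu_i$ by the unit mass at $x_i$ minus $\tilde m(x)\,dx$, restricted to $\mathcal X$. Then (B.1) still holds, so Theorem 1 carries over. The level is now guaranteed for every $n$, since no design density is estimated. (For $n<8$, never reject.)

To remove the knowledge of $J$, list all pairs $(\mathcal X_j,p_j)$ of an open rational cube and a rational $p_j\in(0,1)$. Regard the closure of $\mathcal X_j$ as the core of a cell in $\mathbb R^d$, and let $v_j$ be the volume of a box of that cell. Put
$$b_j=1+|\log v_j|+|\log(p_j/v_j)|.$$
Suppose that $m$ is log-concave and every box has probability at least $p_j$. Then every box has a point where $-\log m\le b_j$ and a point where $-\log m\ge-b_j$. The proof of Lemma 2(a) shows that $m$ takes values in $J_j=[e^{-3b_j},e^{3b_j}]$ on $\mathcal X_j$.

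Reject if, for some $j$ with $np_j\ge2^j/\alpha$, both of the following occur:

- every box has empirical frequency at least $2p_j$;
- the test of level $\alpha2^{-j}$ for $(\mathcal X_j,J_j)$ rejects.

If some box has probability below $p_j$, the first event has probability at most $1/(np_j)\le\alpha2^{-j}$ by Chebyshev's inequality. Otherwise, under the null, the second event has probability at most $\alpha2^{-j}$. The level is therefore $\alpha$. For a violating pair, take $\mathcal X_j$ small enough that its cell lies in the open set of the definition, and then take $p_j$ small. This gives (3.1).

*(b)* Use case (T) of A.4 with $\Psi=-\log$ and $\tau=0$. Choose $t_0$ so that $m_0$, extended by zero outside the unit cube, is a density. With $g=m_0\,(x_1^2-\int x_1^2m_0)$, the pair $(m_0,g)$ is violating.

The functions $m^Z$ are log-concave but need not integrate to one. We therefore compare Poisson processes with intensities $2nm^Z$ and $2nm_\varepsilon$. For the mixture of the former against the latter,
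$$1+\chi^2=E\exp\Big(2n\int\xi_Z\xi_{Z'}/m_\varepsilon\Big).$$
The argument for (A.11) shows that $\chi^2\to0$ when $\varepsilon_n=o(r_n)$.

Given a level $\alpha$ test for $n$ observations, apply it to $n$ randomly chosen points of the process, and accept if there are fewer than $n$ points. The resulting test rejects with probability at most $\alpha$ under each intensity $2nm^Z$, because $m^Z/\int m^Z$ is a log-concave density. Its power differs from that of the original test by $o(1)$. ∎

## APPENDIX B

**Lemma 1.** *Under C1 there are estimators $\tilde f$ and $\tilde m$, based on $n_1$ observations, such that $\sup|\tilde f-f|\le a_n/\log n$ with probability tending to one, uniformly over $J$-valued $m$. If the derivatives of $m$ up to order five are bounded by a fixed constant, the same holds for $\sup|\tilde m-m|$.*

*Proof.* Divide $\mathcal X$ into cubes of side $b\asymp n^{-1/(10+d)}$. On each cube, project $f$ and $mf$ onto the polynomials of degree four. The coefficients in an orthonormal basis are expectations. Estimate each by the median of $\lceil K\log n\rceil$ block means.

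By Chebyshev's and Hoeffding's inequalities and a union bound, the estimated projections have uniform error at most $K(\log n/(n_1b^d))^{1/2}$ with probability $1-O(1/n)$. For a function with five bounded derivatives, the projection error is $O(b^5)$. Truncate the estimate of $f$ to $[1/B,B]$. Divide the estimate of $mf$ by it, and truncate the ratio to $J$. The errors are $O(n^{-5/(10+d)}\log n)$, and $5/(10+d)>4/(8+\max(D,7))$ for every $d$. ∎

**Lemma 2.** *Let $m\in\mathcal M_0$. Suppose that $|\int_E\delta f|\le e\int_Ef$ for every box $E$ of a cell.*

*(a) In case (T), if the cell is flat, then $|\delta|\le K(a_n+e)$ on its core.*

*(b) In case (Q), if the cell has height $A$ and $e\le A/20$, then $|\delta|\le A$ on its core.*

*Proof.* Put $\eta=1/20$ and use the coordinates of the cell. Every box has a point where $\delta\le e$ and a point where $\delta\ge-e$. If $z\in[-2,2]^d$, each closed orthant with vertex $z$ contains a box lying within sup-distance $2\eta$ of $z$. By separation, $z$ is in the convex hull of any set that meets all these orthants.

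*(a)* Let $u$ be $\Psi\circ m$ minus the affine function in the definition of flatness, and put $b=a_n+Ke$. Then $u$ is convex, and every box has a point where $u\le b$ and a point where $u\ge-b$. So $u\le b$ on $[-2,2]^d$. For $z$ in the core, take $z'$ in the same box with $u(z')\ge-b$. Then
$$u(z)\ge2u(z')-u(2z'-z)\ge-3b.$$
The claim follows because $G$ is Lipschitz on $\Psi(J)$.

*(b)* The function $u=(m-t)/A$ is quasi-convex. Every box has a point where $u\le-z_d+2\eta$ and a point where $u\ge-z_d-2\eta$. So $u(z)\le-z_d+4\eta$ on $[-2,2]^d$.

For $z$ in the core, take a point $z'$ of the second kind in a box containing $z+(0,\dots,0,8\eta)$. Then $7\eta\le z_d'-z_d\le9\eta$ and $z''=2z'-z\in[-2,2]^d$. Hence
$$u(z'')\le-z_d'-3\eta<u(z').$$
Quasi-convexity forces $u(z)\ge u(z')\ge-z_d-11\eta$. Thus $|\delta|\le12\eta A\le A$ on the core. ∎

**Lemma 3.** *For a cover with $N$ cells and any $J$-valued $m$,*
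$$E(\Theta-2\hat\Theta)_+\le K\sqrt N/n,\qquad E|\hat\Theta|\le K\big(\sup\delta^2+\sqrt N/n\big).$$

*Proof.* The measure $\mu_i$ with mass $\hat u_i$ at $x_i$ satisfies, for every bounded $e$,
$$E\int e\,d\mu_i=\int e\,\delta f,\qquad\operatorname{Var}\Big(\int e\,d\mu_i\Big)\le K\int e^2.\tag{B.1}$$
Let $V_i$ be the vector with entries $\mu_i(E)/|E|^{1/2}$. Its dimension is at most $KN$ and its mean $\vartheta$ satisfies $|\vartheta|^2=\Theta$. By (B.1) and bounded overlap, its covariance matrix $C$ has norm at most $K$, and $\Theta\le K\sup\delta^2$.

Now $\hat\Theta$ is the average of $V_i'V_j$ over $i\ne j$. It has mean $\Theta$ and, with $b=\sqrt N/n$,
$$\operatorname{Var}\hat\Theta=\frac{4\vartheta'C\vartheta}{n_2}+\frac{2\operatorname{tr}C^2}{n_2(n_2-1)}\le Kb(\Theta+b).$$
This gives the second claim. The first follows from $(\Theta-2\hat\Theta)_+\le b+(\Theta-\hat\Theta)^2/(\Theta+b)$. ∎

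For a convex function $\varphi$ on $\mathcal X$, call a nondegenerate segment *flat* if $\varphi$ is affine on it. Let $\Sigma_\ell(\varphi)$ be the compact set of midpoints of flat segments of length $2\ell$, the midpoints being at distance at least $2\ell$ from $\partial\mathcal X$.

**Lemma 4.** *Let $\varphi$ be bounded and convex on $\mathcal X$, and let $0<a<1$. Then $\Sigma_\ell(\varphi)$ has a cover by at most $Ka^{-(d-1)/2}$ cells, on each of which $\varphi$ is within $a$ of an affine function. No point lies in more than $(480d)^d$ cells. The constant $K$ depends only on $d$, $\ell$ and a bound on $|\varphi|$.*

*Proof.* Extend $\varphi$ to the closed cube by lower semicontinuity, and by $+\infty$ outside it. For $x\in\mathcal X$, let
$$M(x)=\{v:\varphi(x+v)+\varphi(x-v)-2\varphi(x)\le a\}.$$
This is a symmetric convex body. With $p_0$ a subgradient at $x$, put $e(v)=\varphi(x+v)-\varphi(x)-p_0'v\ge0$. Then $e\le\tau a$ on $\tau M(x)$ for $0\le\tau\le1$. In particular, $\varphi$ is within $a$ of an affine function on $x+M(x)$.

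*Step 1. If $u\in M(x)/4$, then*
$$M(x)/4\subset M(x+u)\subset2M(x).\tag{B.2}$$
For $v\in M(x)/4$ we have $e(u\pm v)\le a/2$, which gives the first inclusion. For $v\in M(x+u)$ we have $e(u+v)+e(u-v)\le a+2e(u)\le3a/2$. Convexity then gives
$$e(v/2)+e(-v/2)\le\tfrac12\big(e(u+v)+e(u-v)\big)+e(-u)\le a,$$
which is the second inclusion.

*Step 2. Fix $\lambda\le1/4$. A disjoint family of sets $x_j+\lambda M(x_j)$, with centres at distance at least $\ell$ from $\partial\mathcal X$, has at most $Ka^{-d/2}$ members.*

Let $P(x)=\{p:\varphi(x+v)\ge\varphi(x)+p'v-a\text{ for all }v\}$. By [22, Section 23], its support function is
$$v\mapsto p_0'v+\inf_{\tau>0}\frac{e(\tau v)+a}{\tau}.$$
If $v\notin M(x)$, one of $e(\pm v)$ exceeds $a/2$, and the corresponding infimum is at least $a/2$. Hence $P(x)-P(x)$ contains $(a/2)M(x)^\circ$, where $M^\circ$ is the polar body.

The Rogers–Shephard inequality gives $|P-P|\le4^d|P|$, and John's theorem gives $|M||M^\circ|\ge c$; see [23]. Therefore $1/|M(x)|\le Ka^{-d}|P(x)|$.

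Let $\mathcal X'$ be the set of points of $\mathcal X$ at distance at least $\ell/2$ from $\partial\mathcal X$. For $x\in\mathcal X'$ and $p\in P(x)$, the vector $x+p$ is bounded by $K$. If two such pairs have $x+p=\tilde x+\tilde p$, adding their defining inequalities gives $|x-\tilde x|^2\le2a$. By Fubini's theorem in the variables $(x,x+p)$, we get $\int_{\mathcal X'}|P(x)|\,dx\le Ka^{d/2}$. Thus
$$\int_{\mathcal X'}\frac{dx}{|M(x)|}\le Ka^{-d/2}.$$
Each set $x_j+\lambda M(x_j)$ lies in $\mathcal X'$. By (B.2), it contributes at least $(\lambda/2)^d$ to this integral. This proves Step 2.

*Step 3. Let $\lambda=1/(120d)$. If the centres lie in $\Sigma_\ell(\varphi)$, the bound improves to $Ka^{-(d-1)/2}$.*

Now $M(x_j)$ contains a vector of length $\ell$. So $x_j+(\lambda/2)M(x_j)$ contains a point $z_j$ having some coordinate in $(\lambda\ell/\sqrt d)\mathbb Z$. Thus the $z_j$ lie on a bounded number of coordinate hyperplanes. By (B.2),
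$$z_j+(\lambda/4)M(z_j)\subset x_j+\lambda M(x_j),$$
so the sets on the left are disjoint. Their intersections with a hyperplane containing $z_j$ are the corresponding sets for the restriction of $\varphi$. Apply Step 2 in dimension $d-1$ on each hyperplane. When $d=1$, each hyperplane is a point and holds at most one $z_j$.

*Step 4. Construction of the cover.* Take a family as in Step 3 of maximal size, and write $M_j=M(x_j)$. For $x\in\Sigma_\ell(\varphi)$, the set $x+\lambda M(x)$ meets some $x_j+\lambda M_j$. Applying (B.2) at a common point gives $M(x)\subset8M_j$. Hence $x\in x_j+9\lambda M_j$.

By John's theorem there is a symmetric parallelepiped $\Pi_j$ with $\Pi_j\subset M_j\subset d\,\Pi_j$. Use the cells $x_j+\Pi_j/4$. Their cores contain $x_j+M_j/(12d)$, and $9\lambda<1/(12d)$. So the interiors of the cores cover $\Sigma_\ell(\varphi)$.

Finally, suppose that $z$ lies in the $j$th cell. By (B.2), the set $x_j+\lambda M_j$ is contained in $z+2M(z)$ and has volume at least $(\lambda/2)^d|M(z)|$. By disjointness, this happens for at most $(4/\lambda)^d=(480d)^d$ indices $j$. ∎

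The next lemma uses two published results.

- *Strassen's theorem* [25]. Let $\mu_1,\mu_2$ be compactly supported probability measures on $\mathbb R^d$ with $\int\varphi\,d\mu_1\le\int\varphi\,d\mu_2$ for all convex $\varphi$. Then $\mu_2=\int\pi_x\,\mu_1(dx)$ for a Markov kernel such that $\pi_x$ has mean $x$.
- *Larman's theorem* [19]; see also [8]. The union of the relative boundaries of the positive-dimensional faces of a convex function is Lebesgue null. In particular, almost every point that lies on a flat segment is the midpoint of one.

**Lemma 5.** *Let $\varphi_0$ be bounded and convex on $\mathcal X$. Let $\mathcal W$ be the cone of $w\in L_2(\mathcal X)$ such that $\int w\varphi_0=0$ and $\int w\varphi\ge0$ for all bounded convex $\varphi$. The bounded members of $\mathcal W$ that vanish outside some $\Sigma_\ell(\varphi_0)$ are dense in $\mathcal W$.*

*Proof.* These members form a convex cone $\mathcal W_0$. Let $\psi\in L_2$ satisfy $\int w\psi\ge0$ for all $w\in\mathcal W_0$. By separation, it suffices to prove the same inequality for all $w\in\mathcal W$.

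The cone $\mathcal W$ is dual to $\mathcal C=\{c(\varphi-\varphi_0):c\ge0,\ \varphi\text{ bounded and convex}\}$. By the Hahn–Banach theorem, $\psi$ lies in the closure of $\mathcal C$ in $L_1(\Sigma_\ell)$ for every $\ell$. Otherwise a separating functional would be a member of $\mathcal W_0$ with $\int w\psi<0$. A diagonal choice gives $u_k\in\mathcal C$ that converge to $\psi$ on a set $\Sigma$ of full measure in $\bigcup_\ell\Sigma_\ell$.

Let $w\in\mathcal W$ be nonzero, and normalize it so that $w_-$ and $w_+$ are probability densities. Strassen's theorem gives a mean-preserving kernel $\pi_x$ that carries $w_-$ to $w_+$. Since $\int w\varphi_0=0$, Jensen's inequality for $\varphi_0$ under $\pi_x$ is an equality for $w_-$-almost every $x$. So $\pi_x$ is concentrated on a convex set $C_x\ni x$ on which $\varphi_0$ is affine.

Since $w_-$ and $w_+$ are mutually singular, $\pi_x(\{x\})=0$ for almost every such $x$. Both measures are therefore carried by flat segments. By Larman's theorem, both are carried by $\Sigma$. Thus, for $w_-$-almost every $x$, we have $x\in\Sigma$ and $\pi_x(\Sigma\cap C_x)=1$, and $\psi$ is $\pi_x$-integrable.

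In finite dimension, the mean of a random vector lies in the convex hull of any set that contains the vector almost surely. Hence there are finitely many $x^j\in\Sigma\cap C_x$ and convex weights $\lambda_j$ with
$$x=\sum_j\lambda_jx^j,\qquad\int\psi\,d\pi_x=\sum_j\lambda_j\psi(x^j).$$
Each $u_k$ is convex on $C_x$, so $u_k(x)\le\sum_j\lambda_ju_k(x^j)$. In the limit, $\psi(x)\le\int\psi\,d\pi_x$. Integrating against $w_-$ gives $\int w\psi\ge0$. ∎

**Lemma 6.** *(a) Let $H_\varepsilon=H_0+\varepsilon H_1+O(\varepsilon^2)$ be symmetric matrices on an open set, with $H_0,H_1$ smooth and $H_0$ positive semidefinite. Suppose that, at each point, $H_\varepsilon$ has an eigenvalue of at most $-c\varepsilon$ for all small $\varepsilon>0$. Then, on some nonempty open subset, $H_0$ has constant rank and there is a smooth field $v$ with $H_0v=0$ and $v'H_1v<0$.*

*(b) Let $\varphi$ be smooth and convex on an open cube $Y$, with a singular Hessian of constant rank. Then every point of $Y$ lies on a full chord of $Y$ along which $\varphi$ is affine.*

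*Proof.* *(a)* Take a point where the rank of $H_0$ is maximal. The rank is constant nearby. At this point, any limit $v_0$ of the given unit eigenvectors satisfies $v_0'H_0v_0=0$ and $v_0'H_1v_0\le-c$. At nearby points, let $v$ be the orthogonal projection of $v_0$ onto the kernel of $H_0$.

*(b)* A nonempty fibre $\{\nabla\varphi=p\}$ is the set of minimizers of $\varphi(x)-p'x$. So it is convex and closed in $Y$, and $\varphi$ is affine on it. By the constant rank theorem, it is a manifold of positive dimension without boundary. Hence it is open in its affine hull, and so it equals the intersection of that hull with $Y$. ∎

**Lemma 7.** *In case (T), $\mathcal M_0$ is convex if and only if $\Gamma$ is convex on $\Psi(J)\times\mathbb R$.*

*Proof.* This is the classical criterion for the concavity of a quasi-arithmetic mean. Replacing $m$ by $-m$ leaves $\kappa$ unchanged, so assume that $G'>0$. Put $N_\lambda(p,q)=G(\lambda\Psi(p)+(1-\lambda)\Psi(q))$. Then $m\in\mathcal M_0$ if and only if
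$$m(\lambda x+(1-\lambda)\tilde x)\le N_\lambda(m(x),m(\tilde x))\quad\text{for all }x,\tilde x\text{ and }\lambda\in[0,1].$$
If every $N_\lambda$ is concave, this condition is preserved by mixtures. Conversely, mixing functions for which $\Psi\circ m$ is affine in $x_1$ shows that convexity of $\mathcal M_0$ forces every $N_\lambda$ to be concave.

At the point $(G(t_1),G(t_2))$, the second derivative of $N_\lambda$ in the direction $(G'(t_1)s_1,G'(t_2)s_2)$ is
$$G'(t)\big[\Gamma(t,s)-\lambda\Gamma(t_1,s_1)-(1-\lambda)\Gamma(t_2,s_2)\big],$$
where $(t,s)=\lambda(t_1,s_1)+(1-\lambda)(t_2,s_2)$. This is always nonpositive exactly when $\Gamma$ is convex. ∎
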